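\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\cF}{\mathcal F}
\newcommand{\ct}{\mathsf{CoT}}
\newcommand{\etoe}{\mathsf{e2e}}
\newcommand{\base}{\mathrm{base}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Ber}{\operatorname{Bern}}
\numberwithin{equation}{section}

\title{A Simple Proof of the Exact-Accuracy Separation\\ in Stochastic Autoregressive Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A stochastic next-token generator run for $M$ steps can be observed through single transitions (base samples), whole trajectories ($\ct$ samples), or last tokens ($\etoe$ samples). Doron-Arad, Mehalel, and Mossel proved that, at a common KL accuracy $\varepsilon$, one finite class can make both sample-complexity ratios $m_{\ct}/m_{\base}$ and $m_{\etoe}/m_{\ct}$ exceed any given multiple of $M/\varepsilon$.

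We give a short, elementary proof. It uses a single family of generators, in which the next-to-last token is a noisy copy of the last, and it obtains the $\ct$ and $\etoe$ lower bounds from the same coupling. The original theorem assumes that $M$ is large and $\varepsilon$ is small. Our proof covers every $M\ge2$ and $0<\varepsilon<\log2$, which is the largest possible range.
\end{abstract}

\section{Introduction}

A language model writes its answer one random token at a time. Training data for such a model may record the intermediate tokens, known as the \emph{chain of thought}, or only the answer. It is natural to ask how this choice affects the amount of data needed.

Joshi et al.~\cite{joshi} formalized the question for deterministic generators, and Doron-Arad, Mehalel, and Mossel~\cite{dmm} extended the model to stochastic ones. The leading theorem of~\cite{dmm} says that, when the accuracy is held fixed, the cost of one-step learning does not bound the cost of chain-of-thought learning, which in turn does not bound the cost of end-to-end learning. Its proof builds a separate family for each gap and then merges the two. We show that both gaps already arise from two correlated bits.

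\subsection{The model}

We use the definitions of~\cite{dmm}.

\paragraph{Generators.}
A generator $g$ assigns a number $p_g(x)\in[0,1]$ to each string, or \emph{state}, $x\in\{0,1\}^\star$. Fix a horizon $M$. From a prompt $x$, the generator produces bits $Z_1,\ldots,Z_M$, where $Z_t$ has conditional law $\Ber(p_g(xZ_1\cdots Z_{t-1}))$ given the earlier bits. The \emph{final mean} at $x$ is $q_g(x)=\Pr(Z_M=1)$.

\paragraph{Supervision models.}
The learner knows a class $\cF$ of generators. It knows neither the target $g\in\cF$ nor the prompt distribution $P$ on $\{0,1\}^\star$. It receives i.i.d.\ samples, with $X\sim P$, of one of three kinds.
\begin{itemize}
\item Base: a sample is $(X,Z_1)$, and the function to be learned is $f=p_g$.
\item $\ct$: a sample is $(X,Z_1,\ldots,Z_M)$, and the function to be learned is $f=q_g$.
\item $\etoe$: a sample is $(X,Z_M)$, and the function to be learned is $f=q_g$.
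\end{itemize}

\paragraph{Sample complexity.}
The learner may be randomized and may output any $\widehat f:\{0,1\}^\star\to[0,1]$. Its \emph{loss} at $x$ is the Bernoulli divergence $\KL(f(x)\|\widehat f(x))$, and its \emph{risk} is the average loss under $P$. We write $m_{\base}^{\cF}(\varepsilon)$, $m_{\ct}^{\cF,M}(\varepsilon)$, and $m_{\etoe}^{\cF,M}(\varepsilon)$ for the smallest number $n\ge0$ of samples of each kind with which some learner achieves risk at most $\varepsilon$ with probability at least $2/3$, for all $g\in\cF$ and all $P$. The value is $+\infty$ if there is no such $n$.

\subsection{Our results}

We reprove Theorem~7.1 of~\cite{dmm} and remove its restriction to large $M$ and small $\varepsilon$.

\medskip\noindent\textbf{Theorem~\ref{thm:main} (informal).}
\emph{For every $M\ge2$ and $0<\varepsilon<\log2$, the ratios $m_{\ct}(\varepsilon)/m_{\base}(\varepsilon)$ and $m_{\etoe}(\varepsilon)/m_{\ct}(\varepsilon)$ can be made arbitrarily large for the same finite class, with positive finite denominators.}
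\medskip

The range cannot be enlarged. For $M=1$ the three problems coincide, and for $\varepsilon\ge\log2$ the constant prediction $1/2$ solves all of them without samples.

The proof uses only convexity, a union bound, and Chebyshev's inequality. Table~\ref{tab:compare} compares it with the original. The other results of~\cite{dmm}, on comparisons across different accuracies and on logistic generators, are separate statements that we neither use nor reprove.

\begin{table}[tb]
\centering
\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{@{}lll@{}}
\toprule
 & Proof in~\cite{dmm} & This proof\\
\midrule
Class & two families, then merged & one family\\
Hiding signs from single steps & majority of many weak coins & one noisy copy\\
Base upper bound & Bayesian aggregation & look up one bit\\
$\ct$ upper bound & aggregation and activity detection & threshold one average\\
$\ct$ lower bound & hypercube testing and Pinsker & a coupling\\
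$\etoe$ lower bound & clipping and concentration of the loss & the same coupling\\
Range & large $M$, small $\varepsilon$ & $M\ge2$, $0<\varepsilon<\log2$\\
\bottomrule
\end{tabular}
\caption{The ingredients of the two proofs.}
\label{tab:compare}
\end{table}

\subsection{Related work}

The closest work is~\cite{dmm}, which contains the only earlier proof of the theorem known to us. We borrow two ideas from it. The first is to use prompts of equal length that end in $1$, so that no trajectory enters them from outside~\cite[Lemma~6.1]{dmm}. The second is the hard instance of~\cite[Lemma~7.2]{dmm}: a rare \emph{anchor} prompt carries an unknown bit, while many other prompts have final means at divergence exactly $\varepsilon$ from $1/2$. There, this instance separates only $\etoe$ from $\ct$ learning. Our new ingredient is the noisy copy, whose noise rate depends slightly on the anchor bit. With it, the same instance also separates $\ct$ from base learning.

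Our coupling combines two classical devices: flipping labels at unseen points, as in the no-free-lunch theorem~\cite[Section~5.1]{ssbd}, and Le Cam's two-point method~\cite{lecam}. Encoding information about a target in small perturbations of real values is also a familiar idea; see Bartlett, Long, and Williamson~\cite{blw}. For the sample complexity of deterministic generators, see~\cite{joshi,hmm}. An online separation between one-step and end-to-end prediction for stochastic generators appears in~\cite[Theorem~2.11]{online}.

\paragraph{Organization.}
Section~\ref{sec:prelim} records two facts about KL divergence. Section~\ref{sec:sketch} explains the idea, Section~\ref{sec:proof} gives the full proof, and Section~\ref{sec:discussion} concludes.

\section{Preliminaries}\label{sec:prelim}

\paragraph{KL divergence.}
For $p,u\in[0,1]$, let
\[
\KL(p\|u)=p\log\frac pu+(1-p)\log\frac{1-p}{1-u},
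\]
with natural logarithms, $0\log(0/c)=0$ for $c\ge0$, and $c\log(c/0)=+\infty$ for $c>0$. This function is convex in $p$ and vanishes at $p=u$. Hence
\begin{equation}\label{eq:edge}
\KL(1-p\|1-a)=\KL(p\|a)\le\KL(0\|a)=-\log(1-a)
\qquad(0\le p\le a<1).
\end{equation}
Expanding the definition shows that $1/2$ is the best prediction for a pair of opposite means:
\begin{equation}\label{eq:pair}
\KL(p\|u)+\KL(1-p\|u)=2\KL(p\|\tfrac12)+\log\frac1{4u(1-u)}\ \ge\ 2\KL(p\|\tfrac12).
\end{equation}

\paragraph{Notation.}
We write $[D]=\{1,\ldots,D\}$, $\mathbf1\{\cdot\}$ for an indicator, and $\oplus$ for addition modulo $2$.

\section{Proof sketch}\label{sec:sketch}

A generator is indexed by a bit $b$ and signs $\omega_1,\ldots,\omega_D$. Its final mean is $b$ at the anchor and $1/2+h\omega_j$ at the $j$th of $D$ other prompts. We choose $h$ so that predicting $1/2$ at these prompts costs exactly $\varepsilon$. A learner that knows $b$ can therefore ignore the signs. When $D$ is huge, however, the unseen signs use up essentially the whole error budget. The learner must then find $b$, even if the anchor is too rare to appear in the sample.

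At the $D$ other prompts, the next-to-last token is the last token flipped with probability $\lambda+b\gamma$, where $\gamma$ is tiny. This affects the three models differently.
\begin{itemize}
\item The noise moves the mean of the next-to-last token toward $1/2$, and given that token the last one is nearly determined. Each single step thus costs strictly less than $\varepsilon$, so a base learner can afford to ignore a rare anchor. Its cost is bounded independently of $\gamma$ and $D$.
\item A $\ct$ learner can recover $b$ from how often the last two tokens disagree. Its cost is bounded independently of $D$, but is large when $\gamma$ is small.
\item An $\etoe$ learner never sees the noise and must wait for the anchor. Its cost grows with $D$.
\end{itemize}
It remains to take $\gamma$ small and then $D$ large.

\section{Simultaneous exact-accuracy separation}\label{sec:proof}

\begin{theorem}\label{thm:main}
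Let $M\ge2$, $0<\varepsilon<\log2$, and $A\ge1$. There is a finite generator class $\cF$ with $0<m_{\base}^{\cF}(\varepsilon)<\infty$, $m_{\ct}^{\cF,M}(\varepsilon)<\infty$, and
\[
\frac{m_{\ct}^{\cF,M}(\varepsilon)}{m_{\base}^{\cF}(\varepsilon)}>\frac{AM}{\varepsilon},
\qquad
\frac{m_{\etoe}^{\cF,M}(\varepsilon)}{m_{\ct}^{\cF,M}(\varepsilon)}>\frac{AM}{\varepsilon}.
\]
\end{theorem}

We define the class, prove two upper bounds, and then prove the $\ct$ and $\etoe$ lower bounds together.

\paragraph{Constants.}
Since $0<\varepsilon<\log2$, there is $h\in(0,1/2)$ with $\KL(\frac12\pm h\|\frac12)=\varepsilon$. Set
\[
a=1-e^{-\varepsilon/2}<\tfrac12,
\qquad
\lambda=\tfrac a2\left(\tfrac12-h\right)<\tfrac18 .
\]
These depend only on $\varepsilon$. The class has two further parameters, $\gamma\in(0,\lambda]$ and an integer $D\ge1$, which we choose at the end.

\paragraph{The class.}
Take a set $R=\{r_0,\ldots,r_D\}$ of distinct strings of a common length $\ell$, each ending in $1$. Call them \emph{roots}, and call $r_0$ the \emph{anchor}. Put $v=r_00^{M-1}$, and $y_j=r_j0^{M-2}$ for $j\in[D]$.

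The class $\cF$ has one generator $g=g_{b,\omega}$ for each $b\in\{0,1\}$ and $\omega\in\{-1,1\}^D$. To define it, consider for each $j\in[D]$ the pair of bits $(W,Y)$ given by
\begin{equation}\label{eq:copy}
Y\sim\Ber(\tfrac12+h\omega_j),\qquad W=Y\oplus\xi,\qquad
\xi\sim\Ber(\lambda+b\gamma)\ \text{ independent of }Y,
\end{equation}
and set
\[
p_g(y_j)=\Pr(W=1),\qquad p_g(y_jw)=\Pr(Y=1\mid W=w)\quad(w\in\{0,1\}).
\]
Finally, set $p_g(v)=b$, and set $p_g=0$ at all other states. The trajectory from $r_0$ is $0^{M-1}b$, and the trajectory from $r_j$, $j\in[D]$, is distributed as $0^{M-2}WY$. The final means are
\begin{equation}\label{eq:means}
q_g(r_0)=b,\qquad q_g(r_j)=\tfrac12+h\omega_j\quad(j\in[D]),\qquad q_g(x)=0\quad(x\notin R).
\end{equation}
To check the last equality, suppose a trajectory from $x$ has positive probability and ends in $1$. Then $p_g(xZ_1\cdots Z_{M-1})>0$, so this state begins with a root and has length at most $\ell+M-1$. Thus $|x|\le\ell$, and $x$ is a prefix of that root. The final $1$ of the root cannot have been generated, because $p_g$ vanishes on states of length $\ell-1$. Hence $x$ is the root itself.

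\medskip
The base cost is bounded independently of $\gamma$ and $D$.

\begin{lemma}\label{lem:base}
$1\le m_{\base}^{\cF}(\varepsilon)\le n_0:=\lceil1/(\lambda\varepsilon)\rceil$.
\end{lemma}

\begin{proof}
Fix a target $g_{b,\omega}$ and $j\in[D]$, and let $\nu=\lambda+b\gamma\in[\lambda,2\lambda]$. By~\eqref{eq:copy},
\[
\Pr(W=1)=(1-2\nu)\left(\tfrac12+h\omega_j\right)+2\nu\cdot\tfrac12 .
\]
By convexity, predicting $1/2$ at $y_j$ has loss at most $(1-2\nu)\varepsilon\le(1-2\lambda)\varepsilon$. The same formula gives $\Pr(W=w)\ge\frac12-h$ for both values of $w$, so
\[
\Pr(Y\ne w\mid W=w)\le\frac{2\lambda}{1/2-h}=a.
\]
By~\eqref{eq:edge}, predicting $a$ at $y_j0$ and $1-a$ at $y_j1$ has loss at most $\varepsilon/2\le(1-2\lambda)\varepsilon$ at each.

The learner makes these predictions for all $j\in[D]$. At $v$ it predicts the observed bit $b$ if $v$ occurs in the sample, and $1/2$ if not. Everywhere else it predicts the correct value $0$. Its risk is at most
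\[
(1-2\lambda)\varepsilon+P(v)\log2\cdot\mathbf1\{v\text{ is not sampled}\}.
\]
This can exceed $\varepsilon$ only if $P(v)>2\lambda\varepsilon$ and $v$ is not sampled. With $n_0$ samples, that has probability at most $e^{-2\lambda\varepsilon n_0}\le e^{-2}<1/3$.

For the lower bound, let $P(v)=1$. The output of a zero-sample learner does not depend on the target. If it succeeded with probability at least $2/3$ for each value of $b$, some prediction $u$ would satisfy both $\KL(0\|u)\le\varepsilon$ and $\KL(1\|u)\le\varepsilon$. But by~\eqref{eq:pair} these losses sum to at least $2\log2>2\varepsilon$.
\end{proof}

The $\ct$ cost is bounded independently of $D$.

\begin{lemma}\label{lem:cot}
With $L=\log(1/a)$, we have $m_{\ct}^{\cF,M}(\varepsilon)\le n_1:=\lceil12L^2/(\gamma\varepsilon)^2\rceil$.
\end{lemma}

\begin{proof}
Let $f_0$ and $f_1$ both equal $1/2$ at $r_1,\ldots,r_D$ and $0$ outside $R$, and let $f_0(r_0)=a$ and $f_1(r_0)=1-a$. The learner averages
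\[
T=\mathbf1\{X\in R\}\left(\mathbf1\{Z_{M-1}\ne Z_M\}-\lambda-\gamma/2\right)\in[-1,1]
\]
over its $n_1$ samples. It outputs $f_1$ if the average is positive, and $f_0$ otherwise.

Let the target be $g_{b,\omega}$. By~\eqref{eq:means} and~\eqref{eq:edge}, $f_b$ has loss at most $\varepsilon$ at every prompt. The other predictor has loss at most $L$ on $R$ and zero loss elsewhere. So either output succeeds if $P(R)\le\varepsilon/L$, and we may assume $P(R)>\varepsilon/L$.

From every root, including the anchor, $\Pr(Z_{M-1}\ne Z_M)$ is at most $\lambda$ if $b=0$ and at least $\lambda+\gamma$ if $b=1$. Thus $\mathbb ET\le-\gamma\varepsilon/(2L)$ if $b=0$, and $\mathbb ET\ge\gamma\varepsilon/(2L)$ if $b=1$. By Chebyshev's inequality, the learner outputs $f_{1-b}$ with probability at most $4L^2/(n_1\gamma^2\varepsilon^2)\le1/3$.
\end{proof}

For the remaining lower bounds, we couple two targets that usually produce the same sample but share no good predictor.

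\begin{lemma}\label{lem:lower}
If $0<\eta<1$ and $D\ge1/\bigl(\eta^2(\log2-\varepsilon)\bigr)$, then
\[
m_{\etoe}^{\cF,M}(\varepsilon)\ge\frac1{3\eta},
\qquad
m_{\ct}^{\cF,M}(\varepsilon)\ge\frac1{3(\eta+\gamma)}.
\]
\end{lemma}

\begin{proof}
Fix an $n$-sample learner, of either kind, that meets the learning guarantee. We may assume $n<1/\eta$. Let $P(r_0)=\eta$ and $P(r_j)=(1-\eta)/D$ for $j\in[D]$.

Draw i.i.d.\ prompts $X_1,\ldots,X_n\sim P$, and let $U$ be the set of $j\in[D]$ for which $r_j$ is not drawn. Independently draw a uniform $\omega\in\{-1,1\}^D$, and obtain $\omega'$ from $\omega$ by flipping the signs in $U$. Given the prompts, $\omega'$ is uniform, so it too is independent of them. Put $g=g_{0,\omega}$ and $g'=g_{1,\omega'}$.

\emph{No predictor succeeds for both targets.}
We have $q_{g'}=1-q_g$ at the anchor and at each $r_j$ with $j\in U$. The latter roots have total mass at least $1-\eta-n/D$. By~\eqref{eq:pair}, the risks of any predictor against $g$ and $g'$ sum to at least
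\[
2\eta\log2+2\varepsilon\left(1-\eta-\frac nD\right)
=2\varepsilon+2\left(\eta(\log2-\varepsilon)-\frac{\varepsilon n}D\right)>2\varepsilon,
\]
since $\varepsilon n/D<1/(\eta D)\le\eta(\log2-\varepsilon)$.

\emph{The two samples rarely differ.}
Generate trajectories of $g$ and $g'$ from the prompts $X_1,\ldots,X_n$ as follows. If $X_i=r_0$, both trajectories are deterministic. If $X_i=r_j$ with $j\in[D]$, then $\omega_j=\omega'_j$, so we use the same fresh bit $Y$ in~\eqref{eq:copy} for both. For the two noise bits we use $\mathbf1\{V_i\le\lambda\}$ and $\mathbf1\{V_i\le\lambda+\gamma\}$, with a fresh uniform $V_i\in[0,1]$. The two $\etoe$ samples differ only if the anchor is drawn, which has probability at most $n\eta$. The two $\ct$ samples differ only if the anchor is drawn or some pair of noise bits differs, which has probability at most $n(\eta+\gamma)$.

Now run the learner on both samples with the same independent seed. Conditional on $\omega$ alone, the first sample is an i.i.d.\ sample from $g$. Conditional on $\omega'$ alone, the second is an i.i.d.\ sample from $g'$. Each run therefore succeeds with probability at least $2/3$, and both succeed with probability at least $1/3$. When both succeed, their outputs differ, and so their samples differ. Hence $n\eta\ge1/3$ for an $\etoe$ learner, and $n(\eta+\gamma)\ge1/3$ for a $\ct$ learner.
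\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $K=AM/\varepsilon$. Since $n_0$ depends only on $\varepsilon$, and $n_1$ only on $\varepsilon$ and $\gamma$, we may choose in order
\[
\gamma=\min\left\{\lambda,\frac1{7Kn_0}\right\},\qquad
\eta=\min\left\{\gamma,\frac1{4Kn_1}\right\},\qquad
D=\left\lceil\frac1{\eta^2(\log2-\varepsilon)}\right\rceil .
\]
The class has $2^{D+1}$ members, and Lemmas~\ref{lem:base}--\ref{lem:lower} give
\[
1\le m_{\base}^{\cF}(\varepsilon)\le n_0,\qquad
Kn_0<\frac1{6\gamma}\le m_{\ct}^{\cF,M}(\varepsilon)\le n_1,\qquad
Kn_1<\frac1{3\eta}\le m_{\etoe}^{\cF,M}(\varepsilon).
\]
Both ratios therefore exceed $K$.
\end{proof}

\section{Discussion and future work}\label{sec:discussion}

The first $M-2$ tokens in our construction are padding, so the separation does not depend on errors accumulating along a long trajectory. It arises because the final means sit exactly at the allowed accuracy, while the sign-dependent one-step probabilities sit strictly inside it. As in~\cite{dmm}, the class is tuned to $\varepsilon$.

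The proof in~\cite{dmm} also determines the base and $\ct$ complexities of its particular class up to constant factors. The theorem does not require this, and we have not optimized our bounds. It would be interesting to know the smallest class size that achieves a given pair of ratios.

\end{document}
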